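# Fixed Grid Estimation of Random Coefficients: Exponentially Large Grids, Unbounded Supports, and Minimax Rates in the Logit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fox, Kim and Yang (2016) prove that fixed grid least squares and likelihood estimators of a distribution of random coefficients are consistent. They assume compactness, identification, a continuous criterion, and a number of grid points $R$ with $R\log R=o(N)$. We show that under their assumptions on the model $\log R=O(N)$ suffices, that convergence is almost sure, and that any faster growth fails in some model. In three discrete choice models, given support conditions on the explanatory variables, we remove all restrictions on the true distribution and all upper limits on $R$. We then study the logit with at least three alternatives, purely random coefficients, and explanatory variables whose density is bounded below near the origin. On polynomially accurate grids we bound the Lévy-Prokhorov error for every distribution on $\mathbb R^K$, and we show that the bound is the minimax rate over every class defined by a tail bound. The rate is $(\log\log N)^{3/2}/\log N$ for normal tails and $(\log N)^{-p/(p+1)}$ for Pareto tails of index $p$.

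Keywords: Random coefficients, mixtures, discrete choice, sieve estimation, minimax rates

## 1 Introduction

Structural models usually let tastes or costs differ across agents, and the distribution of these differences is often the object of interest. With $J$ possible outcomes and explanatory variables $x$, the probability of outcome $j$ is

$$P_j(x,F)=\int g_j(x,\beta)\,dF(\beta). \tag{1}$$

Here $g_j$ is a known model of individual behavior and $F$ is the unknown distribution of $\beta\in\mathbb R^K$. The fixed grid estimators of Bajari, Fox and Ryan (2007), Train (2008) and Fox, Kim, Ryan and Bajari (2011) place $R$ points in the parameter space and fit their weights by convex programming.

Fox, Kim and Yang (2016), hereafter FKY, supply the nonparametric theory. Their main theorem gives consistency in the Lévy-Prokhorov metric from $N$ observations when the model is identified and the population criterion is continuous. It has three limitations. The grid must satisfy $R\log R=o(N)$, so it has fewer points than there are observations. The parameter space must be compact, which excludes normal and lognormal coefficients; in the examples without logit errors, continuity is verified only when that space is finite. Finally, there is no rate in the metric of the theorem, a question that FKY raise in their Remark 5. We address all three.

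First, we find the exact limit on the size of the grid. Under FKY's assumptions on the model, both estimators converge almost surely whenever $\log R=O(N)$. The grids need not be nested, and the likelihood estimator needs no lower bound on the choice probabilities. For every sequence with $\sup_N N^{-1}\log R(N)=\infty$, we construct a model that satisfies their assumptions and in which both estimators are inconsistent.

Second, we remove compactness in FKY's three examples. Both estimators are consistent for every distribution on $\mathbb R^K$, on dense grids of any size. For the logit we need $J\ge3$ and a density of $x$ bounded below near the origin. For the other two examples we need a scale normalization and an almost everywhere positive density of $x$.

Third, for the same logit and polynomially accurate grids, we determine the rate of convergence. For every true distribution $F_0$, the Lévy-Prokhorov error is with high probability at most a constant times the solution $\varepsilon$ of

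$$\int\exp\Big(-\frac{\varepsilon\log N}{\max\{1,|\beta|\}}\Big)\,dF_0(\beta)=\varepsilon .$$

The constant does not depend on $F_0$. No estimator does better, up to constants, over the distributions whose tails are no heavier than those of $F_0$.

The closest later work studies different targets. Heiss, Hetzenecker and Osterhaus (2022) relate the least squares estimator to the nonnegative LASSO and bound the error in the weights. Their bound is logarithmic in $R$ but, like FKY's Theorem 6, depends on a smallest eigenvalue of a Gram matrix. Kong, Osterhaus and Pen (2026) construct confidence intervals for functionals of the best grid approximation on a compact support. Li, Zhang and Bing (2026) allow unbounded coefficients in the binary logit and obtain nearly parametric rates for the choice probabilities under light tails. Their results on the mixing distribution itself concern finite mixtures. Escanciano (2023) shows that the distribution function is irregularly identified. We know of no earlier rate for the distribution in the logit that allows arbitrary tails.

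Identification of the logit through the moments of $\beta$ is due to Fox, Kim, Ryan and Bajari (2012). For the models without logit errors, identification is due to Ichimura and Thompson (1998), Fox and Gandhi (2016) and, without support restrictions in the multinomial case, Fox (2021). Ichimura and Thompson (1998) and Gu and Koenker (2022) prove consistency of the unrestricted likelihood estimator in binary choice.

Several of our tools are borrowed. Controlling a criterion on the simplex by its vertices is standard in convex aggregation (Juditsky and Nemirovski 2000). Our use of convexity in the likelihood adapts Pfanzagl (1988) and van de Geer (1993). Inverting a sum of dilations with the Möbius function comes from the theory of Lambert series (Hardy and Littlewood 1921, Widder 1950). The last step of the upper bound localizes the smoothing inequalities surveyed by Bobkov (2016), whose logarithmic factor was studied by Zaitsev (1987). The lower bound uses moment matching as in Lepski, Nemirovski and Spokoiny (1999).

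Section 2 recalls the examples and Section 3 defines the estimators. Section 4 contains the consistency theorem and its converse, and Section 5 applies the theorem to the examples. Section 6 gives the rates. Proofs are in the appendices.

## 2 Examples of Mixture Models

Alternative 1 is an outside good throughout.

**Example 1. (logit)** Put $x_1=0$ and $x=(x_2,\dots,x_J)\in\mathbb R^D$, where $D=(J-1)K$. The model is

$$g_j(x,\beta)=\frac{\exp(x_j'\beta)}{\sum_{h=1}^J\exp(x_h'\beta)} .$$

**Example 2. (binary choice)** Let $J=2$. The outside good has utility zero and the inside good has utility $w_2+\tilde x_2'\tilde\beta+\epsilon_2$. The explanatory variables are $x=(w_2,\tilde x_2)$ and the heterogeneous parameter is $\beta=(\tilde\beta,\epsilon_2)$. The unit coefficient on $w_2$ fixes the scale.

**Example 3. (multinomial choice without logit errors)** Each good $j\ge2$ has utility $w_j+\tilde x_j'\tilde\beta+\epsilon_j$, and $\beta=(\tilde\beta,\epsilon_2,\dots,\epsilon_J)$. The vector $x$ collects all the $w_j$ and $\tilde x_j$. Here and in Example 2, $g_j$ indicates that $j$ has the highest utility, with ties going to the lowest index.

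## 3 Estimator

Let $\mathcal B\subseteq\mathbb R^K$ be a Borel set, possibly all of $\mathbb R^K$, and let $\mathcal F$ be the set of all distributions on $\mathcal B$. We use one symbol for a distribution function and its measure. The functions $g_j$ are jointly measurable, are nonnegative, and sum to one.

At sample size $N$ the researcher chooses a nonrandom grid $\mathcal B_N=\{\beta^1,\dots,\beta^{R(N)}\}\subseteq\mathcal B$. Let $\mathcal F_N$ be the distributions on this grid, and let $y_{i,j}=1[y_i=j]$. The two criteria are

$$\hat Q^{\rm LS}_N(F)=\frac1{NJ}\sum_{i=1}^N\sum_{j=1}^J\big(y_{i,j}-P_j(x_i,F)\big)^2,\qquad \hat Q^{\rm ML}_N(F)=-\frac1N\sum_{i\in I}\log P_{y_i}(x_i,F).$$

The set $I$ consists of the observations to which some grid point gives positive probability. In the logit it is the whole sample. In Examples 2 and 3 a finite grid may leave an observation unexplained, and keeping it would make the criterion infinite for all weights.

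We write $\hat F_N$ for any measurable element of $\mathcal F_N$ at which one of these criteria is within $\nu_N$ of its minimum over $\mathcal F_N$. The tolerance $\nu_N\ge0$ is nonrandom and tends to zero. Every result below covers both criteria.

## 4 Consistency in Function Space

Let $E^\varepsilon$ be the open Euclidean $\varepsilon$-neighborhood of a set $E$. The Lévy-Prokhorov distance is

$$d_{\rm LP}(F,G)=\inf\{\varepsilon>0: F(E)\le G(E^\varepsilon)+\varepsilon\ \text{ for all Borel }E\}.$$

For probability measures this one-sided definition is symmetric, and it metrizes weak convergence. For a vector of functions of $x$, put $\|h\|=\sum_j\mathbb E|h_j(x)|$. We abbreviate $P(\cdot,F)$ to $P(F)$.

**Assumption 1.**

1. The pairs $(y_i,x_i)$ are i.i.d., and $\Pr(y_i=j\mid x_i)=P_j(x_i,F_0)$ with $F_0\in\mathcal F$.
2. The map $\beta\mapsto g(\cdot,\beta)$ is continuous on $\mathcal B$ in the norm $\|\cdot\|$.
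3. If $F_n\in\mathcal F$ and $\|P(F_n)-P(F_0)\|\to0$, then $d_{\rm LP}(F_n,F_0)\to0$.

Part 2 allows $g(x,\cdot)$ to jump. Part 3 is well-posedness, which for compact $\mathcal B$ reduces to identification. Appendix A shows that FKY's assumptions imply Assumption 1 with $\mathcal B$ compact.

**Condition 1.** For every $\beta\in\mathcal B$, the distance from $\beta$ to $\mathcal B_N$ tends to zero.

**Theorem 1.** *Suppose Assumption 1 and Condition 1 hold, together with at least one of the following.*

*(a) $\log R(N)=o(N)$.*

*(b) $\log R(N)=O(N)$, and $\{g(\cdot,\beta):\beta\in\mathcal B\}$ is totally bounded in $\|\cdot\|$.*

*(c) Each class $\{g_j(\cdot,\beta):\beta\in\mathcal B\}$ is Glivenko-Cantelli for the distribution of $x$.*

*Then $d_{\rm LP}(\hat F_N,F_0)\to0$ almost surely.*

**Corollary 1.** *Suppose $\mathcal B$ is compact, Assumptions 1.1 and 1.2 and Condition 1 hold, and $\|P(F)-P(F_0)\|>0$ for all $F\ne F_0$. Then $\hat F_N$ is strongly consistent whenever $\log R(N)=O(N)$. If $g(x,\cdot)$ is continuous for every $x$, no bound on $R(N)$ is needed.*

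The corollary contains FKY's Theorem 1 and Corollary 1. Its growth condition is necessary as well as sufficient for consistency to hold across all such models.

**Theorem 2.** *Let $R(N)\to\infty$ and $\sup_N N^{-1}\log R(N)=\infty$. There is a model satisfying FKY's Assumption 1, with $J=2$, compact $\mathcal B\subset\mathbb R$ and $1/4\le g_j\le3/4$, and there are dense grids formed by the first $R(N)$ terms of a fixed sequence, such that the exact optimizers satisfy*

$$\limsup_{N\to\infty}\Pr\big(d_{\rm LP}(\hat F_N,F_0)=1\big)=1 .$$

See Appendix B for the proofs.

## 5 Discussion of Examples

We now take $\mathcal B=\mathbb R^K$. The assumptions concern only the number of alternatives and the explanatory variables.

**Assumption 2.** (Example 1) $J\ge3$, and on some neighborhood of the origin in $\mathbb R^D$ the distribution of $x$ is at least a positive multiple of Lebesgue measure.

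**Assumption 3.** (Examples 2 and 3) The vector $x$ has a Lebesgue density that is positive almost everywhere.

**Theorem 3.** *Consider Example 1 under Assumption 2, or Example 2 or 3 under Assumption 3. Let Assumption 1.1 hold with an arbitrary distribution $F_0$ on $\mathbb R^K$. Then $d_{\rm LP}(\hat F_N,F_0)\to0$ almost surely for every sequence of grids satisfying Condition 1.*

The main issue is that estimated mass might drift to infinity as the grid expands. The theorem shows that this does not happen, even though the estimators are not penalized and $F_0$ may have no moments. The proof is in Appendix B.4.

**Remark 1.** The requirement $J\ge3$ cannot be dropped. In Example 1 with $J=2$, every distribution symmetric about the origin gives $P_2(x,F)=1/2$ for all $x$.

## 6 Estimation Error Bounds

This section concerns Example 1 with $\mathcal B=\mathbb R^K$. Write $\langle\beta\rangle=\max\{1,|\beta|\}$. For $L\ge1$, let $\rho(F,L)$ be the unique $\varepsilon\in(0,1)$ that solves

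$$\int e^{-\varepsilon L/\langle\beta\rangle}\,dF(\beta)=\varepsilon . \tag{2}$$

By dominated convergence, $\rho(F,L)\to0$ as $L\to\infty$. The definition also gives

$$\rho(F,L)\ge\frac1{2L},\qquad \rho(F,cL)\le\frac{\rho(F,L)}{c}\quad\text{for } 1/L\le c\le1. \tag{3}$$

### 6.1 Upper Bound

The key result is an inequality that holds for any two distributions.

**Theorem 4.** *Under Assumption 2 there is a constant $C$, depending only on $J$, $K$ and the distribution of $x$, such that for all distributions $F,G$ on $\mathbb R^K$ and all $L\ge1$,*

$$\|P(F)-P(G)\|\le e^{-L}\quad\Longrightarrow\quad d_{\rm LP}(F,G)\le C\rho(F,L).$$

Only the tails of $F$ enter the bound. This matters because $G$ will be the estimator, whose tails we do not control.

The proof cannot expand the choice probabilities at $x=0$, since the moments of $\beta$ may not exist. It uses menus whose alternatives are equally spaced on a line. At such menus, linear combinations of the logit probabilities are sums of dilated Stieltjes kernels weighted by Dirichlet characters. Möbius inversion isolates one kernel, and the prime number theorem for arithmetic progressions controls the remainder uniformly in $\beta$. The outcome is that $F$ and $G$ nearly agree, near $\beta$, at all frequencies up to order $L/\langle\beta\rangle$.

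**Condition 2.** For some $\gamma>0$ and all large $N$, $\nu_N\le N^{-\gamma}$ and

$$\sup_{\beta\in\mathbb R^K}\min_r\|g(\cdot,\beta)-g(\cdot,\beta^r)\|\le N^{-\gamma}.$$

**Remark 2.** Suppose $x$ has a bounded density and $\mathbb E|x|^p<\infty$ for some $p>0$. Fix any $\gamma'>0$. The display in Condition 2 then holds, for some $\gamma$, whenever every $\beta$ with $|\beta|\le N^{\gamma'}$ lies within $N^{-\gamma'}$ of the grid. A lattice with $O(N^{2\gamma'K})$ points suffices. Appendix C.2 has the verification.

**Theorem 5.** *Suppose Assumptions 1.1 and 2 and Condition 2 hold. There are constants $C$ and $N_0$, not depending on $F_0$, such that for all $N\ge N_0$,*

$$\Pr\big(d_{\rm LP}(\hat F_N,F_0)>C\rho(F_0,\log N)\big)\le N^{-2}.$$

### 6.2 Lower Bound

For any distribution $F_*$ on $\mathbb R^K$, define the tail class

$$\mathcal F(F_*)=\{F: F(|\beta|>t)\le F_*(|\beta|>t)\ \text{ for all }t\ge1\}.$$

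**Theorem 6.** *There is $c>0$, depending only on $J$, such that for every distribution of $x$, every $F_*$, every $N\ge3$ and every estimator $\tilde F_N$,*

$$\sup_{F\in\mathcal F(F_*)}{\Pr}_F\big(d_{\rm LP}(\tilde F_N,F)\ge c\,\rho(F_*,\log N)\big)\ge\tfrac14 .$$

Every $F\in\mathcal F(F_*)$ has $\rho(F,L)\le\rho(F_*,L)$. Under Assumption 2, therefore, $\rho(F_*,\log N)$ is the minimax rate on $\mathcal F(F_*)$. Under Condition 2, the fixed grid estimators attain it on all these classes at once, without knowledge of $F_*$.

To evaluate the rate, note that the integral in (2) equals $\Pr(\langle\beta\rangle Z>\varepsilon L)$, where $Z$ is an independent standard exponential variable. This gives the following orders.

| Tail of $F_*$ at radius $t$ | Minimax rate |
|---|---|
| zero for large $t$ | $\log\log N/\log N$ |
| $\exp(-t^\alpha)$, $\alpha>0$ | $(\log\log N)^{1+1/\alpha}/\log N$ |
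| $t^{-p}$, $p>0$ | $(\log N)^{-p/(p+1)}$ |

The dimension $K$ affects only the constants.

## 7 Conclusion

Under FKY's assumptions on the model, a fixed grid may grow exponentially with the sample, and in general no faster. In their three examples, under our conditions on $x$, neither compactness nor a limit on the grid is needed. In the logit, the unpenalized estimators attain the minimax rate for every tail class. We have not treated homogeneous parameters, including alternative-specific intercepts, and our rates are confined to the logit.

## A Well-posedness

**FKY's assumptions imply Assumption 1.** FKY require a weakly compact set of distributions that contains all distributions on the grids. Distributions on dense grids are weakly dense in $\mathcal F$, so this set is $\mathcal F$. The point masses form a closed subset homeomorphic to $\mathcal B$, so $\mathcal B$ is compact.

FKY also assume that the population criterion $Q$ is continuous. It is strongly convex in the choice probabilities; for the likelihood this uses their lower bound on those probabilities. Hence

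$$\mathbb E|g(x,\beta)-g(x,\beta')|^2\le C\Big[Q(\delta_\beta)+Q(\delta_{\beta'})-2Q\big(\tfrac12\delta_\beta+\tfrac12\delta_{\beta'}\big)\Big]\to0\quad\text{as }\beta'\to\beta .$$

This is Assumption 1.2. Assumption 1.3 follows from the next argument.

**Proof of Corollary 1.** If $F_n\to F$ weakly, choose $\beta_n\sim F_n$ converging almost surely to $\beta\sim F$. Assumption 1.2 and dominated convergence give $\|P(F_n)-P(F)\|\to0$.

Now suppose $\|P(F_n)-P(F_0)\|\to0$. Every weak limit point $F$ of the sequence has $P(F)=P(F_0)$, so $F=F_0$. Since $\mathcal F$ is compact, Assumption 1.3 holds.

The class $\{g(\cdot,\beta)\}$ is a continuous image of a compact set, so Theorem 1(b) applies. If $g(x,\cdot)$ is continuous, the class has finite $L_1$ bracketing numbers and Theorem 1(c) applies. ∎

## B Proofs of Consistency

### B.1 A Bound for the Choice Probabilities

Let $e_1,\dots,e_N$ be independent random signs, independent of the data. Define

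$$a_N=\min_{F\in\mathcal F_N}\|P(F)-P(F_0)\|,\qquad \mathfrak r_N=\sum_j\mathbb E\max_r\Big|\frac1N\sum_ie_ig_j(x_i,\beta^r)\Big| .$$

**Lemma 1.** *Under Assumption 1.1, for each $t>0$, with probability at least $1-e^{-t}$,*

$$\|P(\hat F_N)-P(F_0)\|\le Cb^{1/6},\qquad b=a_N+\mathfrak r_N+\sqrt{(1+t)/N}+\sqrt{\nu_N},$$

*where $C$ depends only on $J$.*

*Proof.* We may assume $b<1$. Let $F^*$ attain $a_N$, and write $P^0,P^*,\hat P$ for the choice probabilities of $F_0,F^*,\hat F_N$.

Let $\phi_j(y,x,p)$ be bounded by $\ell$ and $\ell$-Lipschitz in $p\in[0,1]$, and put $\Phi_F=\sum_j\phi_j(y,x,P_j(x,F))$. With probability at least $1-e^{-t}$,

$$\sup_{F\in\mathcal F_N}\Big|\frac1N\sum_i\Phi_F(y_i,x_i)-\mathbb E\Phi_F\Big|\le C\ell b. \tag{4}$$

To see this, symmetrize and subtract $\phi_j(y,x,0)$, which costs $C\ell/\sqrt N$. Then apply the contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12). The remaining process is linear in the weights, so its absolute value is largest at a vertex of the simplex. The mean of the supremum is thus at most $C\ell(\mathfrak r_N+N^{-1/2})$, and the bounded differences inequality gives (4).

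Below, $\mathbb E$ integrates over a new observation with $\hat F_N$ held fixed.

*Least squares.* Take $\phi_j=(1[y=j]-p)^2$. Comparing $\hat F_N$ with $F^*$ gives $\mathbb E|\hat P-P^0|^2\le\mathbb E|P^*-P^0|^2+Cb\le C'b$.

*Likelihood.* Put $\eta=b^{1/3}$ and $\lambda=b/2$, and let

$$u_i=\frac{P^*_{y_i}(x_i)}{\hat P_{y_i}(x_i)+\eta}\in[0,1/\eta].$$

Comparing $\hat F_N$ with $(1-\lambda)\hat F_N+\lambda F^*$ gives

$$\frac1N\sum_{i=1}^N\log\big(1+\lambda(u_i-1)\big)\le\nu_N .$$

Observations outside $I$ may be included in this sum, because they have $u_i=0$ and contribute negative terms. Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$,

$$\frac1N\sum_iu_i\le1+\frac{\nu_N}{\lambda}+\frac{\lambda}{\eta^2}\le1+3\eta .$$

Apply (4) with $\phi_j=1[y=j]P_j^*(x)/(p+\eta)$ and $\ell=\eta^{-2}$. Then replace $P^*$ by $P^0$, at a cost of at most $a_N/\eta$. We obtain $\sum_j\mathbb E[(P^0_j)^2/(\hat P_j+\eta)]\le1+C\eta$. Therefore

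$$\sum_j\mathbb E\frac{(P^0_j-\hat P_j-\eta)^2}{\hat P_j+\eta}=\sum_j\mathbb E\frac{(P_j^0)^2}{\hat P_j+\eta}-1+J\eta\le C\eta .$$

The denominators are at most 2, so $\|\hat P-P^0\|\le C\eta^{1/2}$. ∎

### B.2 Proof of Theorem 1

Move each $\beta$ to a nearest grid point. Condition 1, Assumption 1.2 and dominated convergence give $a_N\to0$. By Lemma 1 with $t=2\log N$, the Borel-Cantelli lemma and Assumption 1.3, it remains to show that $\mathfrak r_N\to0$.

In case (a), the maximal inequality for sub-Gaussian variables gives $\mathfrak r_N\le J\sqrt{2\log(2R(N))/N}$.

In case (b), fix $\eta\in(0,1)$ and a finite $\eta$-net of the class. Fix $j$, and let $h_r\in[0,1]$ be the absolute difference between $g_j(\cdot,\beta^r)$ and the $j$th coordinate of its nearest net element. Then $\mathbb Eh_r\le\eta$. With $\lambda=\log(1/\eta)$ we have $\mathbb Ee^{\lambda h_r}\le1+\eta e^\lambda\le e$. Jensen's inequality gives

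$$\mathbb E\max_r\frac1N\sum_ih_r(x_i)\le\frac{\log R(N)+N}{N\log(1/\eta)} .$$

The net itself contributes $O(N^{-1/2})$ to $\mathfrak r_N$. Hence $\limsup_N\mathfrak r_N\le C/\log(1/\eta)$, and we let $\eta\to0$.

In case (c), desymmetrization (van der Vaart and Wellner 1996, Lemma 2.3.6) bounds the $j$th term of $\mathfrak r_N$ by

$$2\,\mathbb E\max_r\Big|\frac1N\sum_ig_j(x_i,\beta^r)-\mathbb Eg_j(x,\beta^r)\Big|+N^{-1/2}.$$

This tends to zero by bounded convergence. ∎

### B.3 Proof of Theorem 2

Choose increasing $N_k$ such that, with $R_k=R(N_k)$, the numbers $R_k^{1/N_k}\ge4$ increase to infinity. With $R_0=0$, set $\pi_r=R_k^{-1/(2N_k)}$ for $R_{k-1}<r\le R_k$. Then $\pi_r\le1/2$ and $\pi_r\downarrow0$.

Let $x$ be uniform on $[0,1]$, and let $A_r\subset[0,1]$ be independent events with probabilities $\pi_r$. Let $\mathcal B$ consist of $\beta^1=-1$, $\beta^2=0$ and $\beta^r=1/r$ for $r\ge3$. Define

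$$g_2(x,-1)=\tfrac12,\qquad g_2(x,0)=\tfrac14,\qquad g_2(x,1/r)=\tfrac14+\tfrac12\,1[x\in A_r],$$

and let $F_0=\delta_{-1}$. The set $\mathcal B$ is compact. Assumption 1.2 holds because $\pi_r\to0$, so the population criteria are continuous. A distribution with weights $\theta^r$ has

$$P_2(x,F)=\tfrac14+\tfrac14\theta^1+\tfrac12\sum_{r\ge3}\theta^r1[x\in A_r].$$

If this equals $1/2$ almost surely, its variance is zero. That forces $\theta^r=0$ for $r\ge3$, and then $\theta^1=1$. So $F_0$ is identified.

Take $N=N_k$, and say that $r$ matches if $1[x_i\in A_r]=y_{i,2}$ for all $i$. The outcomes are independent of the $x_i$. Given the outcomes, the indices $3\le r\le R_k$ match independently, each with probability at least $\pi_r^{N_k}\ge R_k^{-1/2}$. So some index matches with probability tending to one.

If $r$ matches, the point mass at $\beta^r$ gives every observed outcome probability $3/4$, the largest value possible. Every optimizer of either criterion must then do the same. This forces $\hat\theta^1=0$, and so $d_{\rm LP}(\hat F_N,F_0)=1$. ∎

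### B.4 Proof of Theorem 3

**Lemma 2.** *In each example the classes $\{g_j(\cdot,\beta):\beta\in\mathbb R^K\}$ are Glivenko-Cantelli, and $\mathfrak r_N\le C/\sqrt N$ for every grid.*

*Proof.* In Examples 2 and 3, $g_j(\cdot,\beta)$ indicates an intersection of $J-1$ half-spaces, and such sets form a VC class.

In Example 1, $g_j=(1+\sum_{h\ne j}e^{d_h})^{-1}$ with $d_h=(x_h-x_j)'\beta$. If $\ell$ is the logistic function, then $|\partial g_j/\partial d_h|\le\ell'(d_h)$. So $g_j$ is Lipschitz in the variables $\ell(d_h)$. Each of these ranges over a VC-subgraph class, being a monotone function of a linear index.

In all cases the covering numbers are polynomial, uniformly over probability measures. The entropy integral bound gives both claims (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). ∎

By Theorem 1(c), it remains to verify Assumptions 1.2 and 1.3. In Example 1 the first is immediate and the second follows from Theorem 4.

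Example 2 is the case $J=2$ of Example 3. There, for each fixed $\beta$, ties have probability zero, which gives Assumption 1.2. Let $X$ be the matrix with rows $\tilde x_j'$. Then

$$P_1(x,F)=F(X\tilde\beta+\epsilon\le-w).$$

Suppose $\|P(F_n)-P(F_0)\|\to0$. Every subsequence has a further subsequence along which $P_1(x,F_n)\to P_1(x,F_0)$ for Lebesgue-almost every $x$. For almost every $X$, the distribution functions of $X\tilde\beta+\epsilon$ then converge on a dense set, and hence weakly. So, for almost every $X$, the characteristic functions of $F_n$ converge to that of $F_0$ at $(X't,t)$ for all $t$.

For $t\ne0$ the linear map $X\mapsto X't$ is onto. The characteristic functions therefore converge almost everywhere on $\mathbb R^K$. Fourier inversion and dominated convergence give $\int f\,dF_n\to\int f\,dF_0$ for smooth compactly supported $f$. As $F_0$ is a probability measure, this is weak convergence. ∎

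## C Proofs for the Error Bounds

### C.1 Proof of Theorem 4

Put $\sigma=F-G$ and $\delta=e^{-L}$. By (3) we may assume that $L$ exceeds any given constant. The positive constants $C,c,\kappa$ may change between lines, but they never depend on $F$, $G$ or $L$. A constant $C_A$ may also depend on an arbitrary exponent $A>0$.

We first pass to equally spaced menus. For $v\in\mathbb R^K$, let $x(v)$ be the point with $x_j=(j-1)v$. Then

$$g_j(x(v),\beta)=p_j(v'\beta),\qquad p_j(z)=\frac{e^{(j-1)z}}{\sum_{h=1}^Je^{(h-1)z}} .$$

**Lemma 3.** *There is $r_0>0$ such that, for every $j$,*

$$\int_{|v|\le r_0}\Big|\int p_j(v'\beta)\,d\sigma(\beta)\Big|\,dv\le C\delta^{1/(D+1)} .$$

*Proof.* Let $\eta=\delta^{1/(D+1)}$, and let $w$ be uniform on the unit ball of $\mathbb R^D$, with $w_1=0$. For small $r_0$ and $|v|\le r_0$, Assumption 2 gives

$$\mathbb E_w\Big|\int g_j(x(v)+\eta w,\beta)\,d\sigma(\beta)\Big|\le C\eta^{-D}\delta=C\eta .$$

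The product $g_jg_h$ is at most $\exp(-|(x_j-x_h)'\beta|)$. Therefore

$$|\partial_\tau g_j(x(v)+\tau w,\beta)|\le2|\beta|\sum_{h\ne j}\exp\big(-|(j-h)v'\beta+\tau(w_j-w_h)'\beta|\big).$$

Integrating first in the direction of $\beta$ shows that the right side has integral at most $C$ over $|v|\le r_0$, uniformly in $\beta$, $\tau$ and $w$. So removing the perturbation $\eta w$ costs at most $C\eta$. ∎

Next we construct an approximate inverse. For $f\in C^2(\mathbb R)$ put

$$\|f\|_*=\max_{k\le2}\sup_t\,(1+|t|)^{k+1}|f^{(k)}(t)| .$$

Let $\mu$ be the Möbius function. Let $\chi_+$ be the principal Dirichlet character modulo $J$, and let $\chi_-$ be a character modulo $J$ with $\chi_-(-1)=-1$. Such a character exists because $J\ge3$. Taking $\chi=\chi_+$ for odd $f$ and $\chi=\chi_-$ for even $f$, define

$$Tf(t)=\sum_{n\ge1}\frac{\chi(n)}nf(t/n),\qquad S_Mf(t)=\sum_{m\le M}\frac{\mu(m)\chi(m)}m\,(Tf)(t/m).$$

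Extend $S_M$ linearly by splitting $f$ into its odd and even parts.

We use one result from number theory. For every $A$, $\sum_{m\le u}\mu(m)e^{2\pi im\alpha}=O(u(\log u)^{-A})$ uniformly in $\alpha$ (Davenport 1937). Since $\chi$ is periodic, partial summation gives

$$\Big|\sum_{m>u}\frac{\mu(m)\chi(m)}m\Big|\le C_A(\log u)^{-A},\qquad u\ge2. \tag{5}$$

**Lemma 4.** *Let $M\ge2$.*

*(i) $\sup_t|S_Mf(t)-f(t)|\le C_A(\log M)^{-A}\|f\|_*$.*

*(ii) For $\varphi(t)=1/(1+it)$ there are coefficients with $|c_{jm}|\le C/m$ such that*

$$S_M\varphi(t)=\sum_{m\le M}\sum_jc_{jm}\,p_j\Big(\frac{2\pi t}{Jm}\Big).$$

*Proof.* (i) Let $f$ be odd or even, with $\|f\|_*\le1$. We have

$$Tf(t)=Tf(0)+\sum_n\frac{\chi(n)}n\big(f(t/n)-f(0)\big), \tag{6}$$

and the $n$th term is at most $|t|/n^2$. Here $Tf(0)=0$ for odd $f$, while $Tf(0)=f(0)\sum_n\chi_-(n)/n$ is a convergent series for even $f$.

We claim that

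$$f(t)=\sum_{m\ge1}\frac{\mu(m)\chi(m)}m\,(Tf)(t/m). \tag{7}$$

For $f-f(0)$ the double series converges absolutely, and the claim is Möbius inversion. For the constant part, the convergent series $\sum\chi_-(n)/n$ and $\sum\mu(m)\chi_-(m)/m$ are reciprocal, by Abel's theorem for Dirichlet series.

We next bound the variation of $Tf$. Termwise differentiation gives $|(Tf)'|\le C$. For $t\ge1$,

$$t\,(Tf)'(t)=\sum_n\chi(n)H(n),\qquad H(u)=tu^{-2}f'(t/u),$$

where $|H(u)|\le t/(u+t)^2$ and $|H'(u)|\le3t/(u(u+t)^2)$. Let $\bar\chi$ be the mean of $\chi$ over a period, so that $\sum_{n\le u}\chi(n)=\bar\chi u+O(1)$. Partial summation gives

$$t\,(Tf)'(t)=\bar\chi\int_0^\infty H(u)\,du+O\Big(\frac{1+\log t}t\Big).$$

The integral equals $-f(0)$. The product $\bar\chi f(0)$ is zero, because $f(0)=0$ for odd $f$ and $\bar\chi_-=0$. By parity, $Tf$ is bounded and has total variation at most $C$ on $\mathbb R$. Summation by parts in the tail of (7), together with (5), proves (i).

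(ii) The odd and even parts of $\varphi$ are $-it/(1+t^2)$ and $1/(1+t^2)$. Their images under $T$ are, respectively,

$$\frac1{2i}\sum_{n\in\mathbb Z}\frac{\chi_+(n)}{t-in}\qquad\text{and}\qquad\frac1{2i}\sum_{n\in\mathbb Z}\frac{\chi_-(n)}{t-in},$$

with symmetric summation. Both characters vanish on multiples of $J$. For $1\le k\le J-1$, put $\omega=e^{2\pi ik/J}$ and $z=2\pi t/J$. The partial fraction expansion of the hyperbolic cotangent and the geometric sum give

$$\sum_{n\equiv k\ (\mathrm{mod}\ J)}\frac1{t-in}=\frac{2\pi}J\Big(\frac12+\frac1{e^z/\omega-1}\Big),\qquad \sum_j\omega^{1-j}p_j(z)=\omega+\frac{\omega-1}{e^z/\omega-1}.$$

Since $\sum_jp_j=1$, both images are linear combinations of the functions $p_j(2\pi t/J)$. ∎

**Lemma 5.** *Let $\Omega\subset\mathbb C^d$ be a product of open discs centered on the real axis. Let $\mathcal I\subset\Omega$ be a nondegenerate closed real box and let $\mathcal K\subset\Omega$ be compact. There are $C$ and $\kappa\in(0,1)$ such that every holomorphic $h$ with $|h|\le1$ on $\Omega$ satisfies $\sup_{\mathcal K}|h|\le C(\int_{\mathcal I}|h|)^\kappa$.*

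*Proof.* By Cauchy's estimates $h$ is uniformly Lipschitz on $\mathcal I$, so $\sup_{\mathcal I}|h|\le C(\int_{\mathcal I}|h|)^{1/(d+1)}$. In a disc slit along an interval, the harmonic measure of the slit is bounded below on compact subsets of the disc. Apply the two-constants theorem (Ransford 1995, Section 4.3) in one coordinate at a time. ∎

The formulas for $T$ and $S_M$ also define operators on functions on $\mathbb R^K$, acting along each line through the origin. For such functions, let $\|f\|_*$ be the supremum over unit vectors $u$ of the norm of $t\mapsto f(tu)$. Fix

$$M=\big\lceil\delta^{-1/(4K(D+1))}\big\rceil,\qquad 1\le r\le2L,\qquad \Lambda(f)=\int(S_Mf)(\beta/r)\,d\sigma(\beta).$$

All bounds below are uniform in $r$. Since $\log M\ge cL$, Lemma 4(i) gives

$$|\Lambda(f)|\le C\|f\|_*,\qquad\Big|\Lambda(f)-\int f(\beta/r)\,d\sigma(\beta)\Big|\le C_AL^{-A}\|f\|_* . \tag{8}$$

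If $f(\beta)=f_1(v'\beta)$, then $S_Mf(\beta)=(S_Mf_1)(v'\beta)$. In that case $|\Lambda(f)|\le C\|f_1\|_*$, uniformly in $v$.

We replace the moments of $\beta$ by moments of the bounded coordinates

$$s=(s_0,\bar s)=\frac{(1,\beta)}{1+|\beta|^2}\in[-1,1]^{K+1}.$$

Put $a=(K+3)/2$. If $q$ is a polynomial of degree at most $n$, then

$$\|s_0^aq(s)\|_*\le C(1+n)^2\sup_\beta|q(s(\beta))| . \tag{9}$$

Indeed, on the line $\beta=tu$ with $t=\tan(\vartheta/2)$, the function $q(s)$ is a trigonometric polynomial in $\vartheta$ of degree at most $n$. Bernstein's inequality bounds its first two derivatives, and the chain rule gives (9).

**Lemma 6.** *For every multi-index $\alpha$, $|\Lambda(s_0^as^\alpha)|\le C^{1+|\alpha|}\delta^\kappa$.*

*Proof. Step 1.* For $|v|\le1$ and $\operatorname{Re}w>0$, put $H_v(w)=\Lambda\big((w+iv'\beta)^{-1}\big)$. The function $t\mapsto(w+it)^{-1}$ depends holomorphically on $w$ in the norm $\|\cdot\|_*$. So $H_v$ is holomorphic, and it is bounded on compact sets uniformly in $v$.

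Let $w_0=2\pi/(Jr_0)$. For real $w\in[w_0,2w_0]$, Lemma 4(ii) gives

$$H_v(w)=\frac1w\sum_{m\le M}\sum_jc_{jm}\int p_j\Big(\frac{2\pi v'\beta}{Jmrw}\Big)\,d\sigma(\beta).$$

Change variables in $v$ and apply Lemma 3. Since $r\le M$ for large $L$,

$$\int_{|v|\le1}|H_v(w)|\,dv\le C(Mr)^K\delta^{1/(D+1)}\le C\delta^{1/(2D+2)} .$$

Let $\mathcal K=\{1/2\le\operatorname{Re}w\le2,\ |\operatorname{Im}w|\le1\}$. Take a disc, with closure in the open right half-plane, that contains $\mathcal K$ and $[w_0,2w_0]$. Apply Lemma 5 to a compact neighborhood of $\mathcal K$ in this disc. Cauchy's estimates and Jensen's inequality then give

$$\int_{|v|\le1}\sup_{w\in\mathcal K}\big|H_v^{(K+1)}(w)\big|\,dv\le C\delta^\kappa . \tag{10}$$

*Step 2.* For $v$ uniform on the unit ball, $h>0$ and $b\in\mathbb R^K$,

$$\mathbb E_v(h+iv'b)^{-K-2}=h\,(h^2+|b|^2)^{-a}. \tag{11}$$

For $|b|<h$, expand the left side and use $\mathbb E_v(v'b)^{2k}=|b|^{2k}(1/2)_k/(K/2+1)_k$, where $(\cdot)_k$ is the rising factorial. The coefficient of $|b|^{2k}h^{-K-2-2k}$ is $(-1)^k(a)_k/k!$, as it is on the right. Both sides are real analytic in $b$, so (11) holds everywhere.

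Use (11) with $\beta-b$ in place of $b$. The average over $v$ commutes with $S_M$ by the dominated series (6), and it commutes with integration against $\sigma$ by boundedness. So (10), evaluated at $w=h-iv'b$, yields

$$\big|\Lambda\big((h^2+|\beta-b|^2)^{-a}\big)\big|\le C\delta^\kappa\qquad\text{for }|b|\le1,\ \tfrac12\le h\le2. \tag{12}$$

*Step 3.* For $\zeta=(\zeta_0,\bar\zeta)\in\mathbb C^{K+1}$ with every $|\zeta_l|<1/(2K+2)$, put

$$U(\zeta)=\Lambda\big(s_0^a(1-\zeta's)^{-a}\big)=\sum_\alpha\frac{(a)_{|\alpha|}}{\alpha!}\,\zeta^\alpha\,\Lambda(s_0^as^\alpha).$$

By (8) and (9), the series converges and $U$ is holomorphic and uniformly bounded on this polydisc. For real $\zeta$,

$$s_0^a(1-\zeta's)^{-a}=(h^2+|\beta-b|^2)^{-a},\qquad b=\bar\zeta/2,\quad h^2=1-\zeta_0-|b|^2 .$$

Thus (12) gives $|U|\le C\delta^\kappa$ on a real box around the origin. Lemma 5 extends this bound, with a smaller $\kappa$, to the polydisc of half the radius. Cauchy's estimates and $(a)_{|\alpha|}/\alpha!\ge1$ finish the proof. ∎

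**Lemma 7.** *Let $\psi$ be a smooth function supported in $\{|\beta|\le2\}$. There are constants $c_1>0$ and $C_A$, depending also on $\psi$, such that for $1\le r\le2L$ and $|\xi|\le c_1L$,*

$$\Big|\int\psi(\beta/r)\,e^{i\xi'\beta/r}\,d\sigma(\beta)\Big|\le C_AL^{-A}.$$

*Proof.* Let $\Psi(s)$ equal $s_0^{-a}\psi(\bar s/s_0)$ times a smooth cutoff that is zero for $s_0\le1/10$ and one for $s_0\ge1/5$. Then $s_0^a\Psi(s)=\psi(\beta)$ at $s=s(\beta)$.

Let $m\ge1$ and $|\xi|\le m$. Substitute $s_l=\cos\vartheta_l$ in $W=\Psi(s)\exp(i\xi'\bar s/s_0)$. This gives a smooth function on the $(K+1)$-torus that is even in each $\vartheta_l$.

Consider its Fourier coefficient at a frequency $k$ with $|k|\ge C_1m$, where $C_1$ is large. On the support of $\Psi$, the phase $\xi'\bar s/s_0-k'\vartheta$ has gradient of length at least $|k|/2$, and each of its derivatives is $O(|k|)$. Repeated integration by parts bounds the coefficient by $C_A|k|^{-A}$.

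The partial sum over $\max_l|k_l|\le C_1m$ is therefore within $C_Am^{-A}$ of $W$, for every $A$. It is a combination, with bounded coefficients, of products of Chebyshev polynomials in the $s_l$. Hence it is a polynomial $q(s)$ of degree at most $Cm$, whose coefficients have absolute sum at most $C^m$.

For $f=s_0^aq(s)$, inequality (9) and Lemma 6 now give

$$\sup_\beta|f(\beta)-\psi(\beta)e^{i\xi'\beta}|\le C_Am^{-A},\qquad\|f\|_*\le Cm^2,\qquad|\Lambda(f)|\le C_2^m\delta^\kappa .$$

Take $m=c_1L$ with $c_1\log C_2\le\kappa/2$, and apply (8). Since $A$ is arbitrary, the lemma follows. ∎

**Completion of the proof.** Fix $\varepsilon\in(0,1]$. For each $B>0$ there is a probability density on $\mathbb R^K$ with two properties. Its Fourier transform vanishes outside $\{|\xi|\le B\}$, and its mass on $\{|u|\ge\varepsilon/2\}$ is at most $Ce^{-c\varepsilon B}$.

To construct it, let $n=\max\{1,\lfloor\varepsilon B/(4eK)\rfloor\}$. Let $Z$ have independent coordinates with density proportional to $(\sin(z/n)/(z/n))^{2n}$. This function has integral at least one and Fourier support in $[-2,2]$, and $\Pr(|Z_l|\ge en)\le2e^{1-2n}$. The density of $2\sqrt KZ/B$ has the required properties; the tail bound is trivial if $\varepsilon B<4eK$.

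Let $\psi_0$ be smooth and radially nonincreasing, equal to one for $|\beta|\le1$ and to zero for $|\beta|\ge2$. For $k\ge1$ put $\psi_k(\beta)=\psi_0(\beta/2^k)-\psi_0(\beta/2^{k-1})\ge0$. Choose $k_*$ with $L\le2^{k_*}<2L$. Then $\sum_{k\le k_*}\psi_k$ is at most one, and it equals one for $|\beta|\le L$. Lemma 7, applied to two fixed functions, gives

$$\Big|\int\psi_ke^{i\xi'\beta}\,d\sigma\Big|\le C_AL^{-A}\qquad\text{for }k\le k_*,\ |\xi|\le B_k:=c_1L2^{-k}. \tag{13}$$

Let $E$ be a Borel set and $E_k=E\cap\operatorname{supp}\psi_k$. Let $h_k$ be the convolution of the indicator of $E_k^{\varepsilon/2}$ with the density above for $B=B_k$. Put $\tau_k=\min\{1,Ce^{-c\varepsilon B_k}\}$. Then $0\le h_k\le1$, with $h_k\ge1-\tau_k$ on $E_k$ and $h_k\le\tau_k$ outside $E^\varepsilon$.

The Fourier transform of $h_k$ is bounded by $C2^{kK}$ and supported in $\{|\xi|\le B_k\}$. Fourier inversion and (13) give $|\int h_k\psi_k\,d\sigma|\le C_AL^{K-A}$. Using also (13) at $\xi=0$, we obtain

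$$\int_E\psi_k\,dF\le\int_{E^\varepsilon}\psi_k\,dG+2\tau_k\int\psi_k\,dF+C_AL^{K-A}.$$

On the support of $\psi_k$ we have $2^k\le2\langle\beta\rangle$, so $\tau_k\le Ce^{-c\varepsilon L/\langle\beta\rangle}$. For $|\beta|>L$ we have $1\le e^ce^{-c\varepsilon L/\langle\beta\rangle}$. Summing over $k\le k_*$ with $A=K+2$ therefore gives

$$F(E)\le G(E^\varepsilon)+C\int e^{-c\varepsilon L/\langle\beta\rangle}\,dF(\beta)+\frac CL .$$

Set $\varepsilon=C'\rho(F,L)$ with $C'=\max\{1/c,3C\}$. If $\varepsilon>1$ there is nothing to prove. Otherwise (2) and (3) bound the last two terms by $3C\rho(F,L)\le\varepsilon$. Hence $d_{\rm LP}(F,G)\le\varepsilon$. ∎

### C.2 Proofs of Theorem 5 and Remark 2

Condition 2 gives $a_N\le N^{-\gamma}$ for every $F_0$, and Lemma 2 gives $\mathfrak r_N\le C/\sqrt N$. Apply Lemma 1 with $t=2\log N$. There is $c\in(0,1]$ such that, for $N\ge N_0$,

$$\|P(\hat F_N)-P(F_0)\|\le N^{-c}$$

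with probability at least $1-N^{-2}$. Theorem 4 with $F=F_0$, $G=\hat F_N$ and $L=c\log N$, together with (3), proves Theorem 5.

For Remark 2, assume without loss of generality that $p\le1$. The bound $|g_j(x,\beta)-g_j(x,\beta')|\le\min\{1,2|x||\beta-\beta'|\}$ gives

$$\|g(\cdot,\beta)-g(\cdot,\beta')\|\le C|\beta-\beta'|^p .$$

This handles $|\beta|\le t_0:=N^{\gamma'}$.

For a unit vector $u$, put $d_h=(x_j-x_h)'u$. Then $|\partial_tg_j(x,tu)|\le\sum_{h\ne j}|d_h|e^{-t|d_h|}$. So for $t\ge t_0$,

$$|g_j(x,tu)-g_j(x,t_0u)|\le\sum_{h\ne j}e^{-t_0|d_h|}.$$

Split the expectation at $|x|=t_0^{1/D}$. The moment bound and the bounded density show that it is at most $Ct_0^{-p/D}$, uniformly in $u$. ∎

### C.3 Proof of Theorem 6

*Matching moments.* Let $n\ge1$ and $0<\eta\le1/2$. Suppose a polynomial $q$ of degree at most $2n$ is bounded by one on $\{\eta\le|t|\le1\}$. Its even part is a polynomial of degree at most $n$ in $t^2$, so Chebyshev's extremal inequality gives

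$$|q(0)|\le\Big(\frac{1+\eta}{1-\eta}\Big)^n\le e^{3\eta n}.$$

By the Hahn-Banach and Riesz theorems, there is a signed measure $\lambda$ on $\{\eta\le|t|\le1\}$, of total variation at most $e^{3\eta n}$, with $\int q\,d\lambda=q(0)$ for all polynomials of degree at most $2n$.

Normalize the measures $\delta_0+\lambda^-$ and $\lambda^+$, which have equal mass. We obtain two distributions on $[-1,1]$ with the same first $2n$ moments. The first has an atom of size at least $e^{-3\eta n}$ at zero. The second gives no mass to $(-\eta,\eta)$.

*The two hypotheses.* Fix a unit vector $u$ and $\varepsilon\le1/8$. For $k\ge0$, take the pair above with $\eta=4\varepsilon/2^k$, and map it into $\mathbb R^K$ by $t\mapsto2^{k-2}(3+t)u$. Call the images $F_k$ and $G_k$. Define

$$w_k=F_*(2^k\le\langle\beta\rangle<2^{k+1}),\qquad F=\sum_kw_kF_k,\qquad G=\sum_kw_kG_k .$$

The $k$th components are supported where $2^{k-1}\le|\beta|\le2^k$, so $F$ and $G$ belong to $\mathcal F(F_*)$.

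*They are hard to distinguish.* Fix $x$, and let $d_h=x_h'u-\max_lx_l'u\le0$. Then $g_j(x,zu)=e^{zd_j}/\sum_he^{zd_h}$. For $z=z_1+iz_2$ with $z_1>0$ and $|z_2|\le z_1/J$,

$$|e^{zd_h}-e^{z_1d_h}|\le|z_2||d_h|e^{-z_1|d_h|}\le\frac1{eJ}.$$

Since $\sum_he^{z_1d_h}\ge1$, the denominator has modulus at least $1/2$. Thus $t\mapsto g_j(x,2^{k-2}(3+t)u)$ is holomorphic and bounded by 2 on an ellipse around $[-1,1]$ that depends only on $J$.

By Bernstein's approximation theorem, this function is within $Ce^{-cn}$ of a polynomial of degree $2n$ on $[-1,1]$, uniformly in $x$ and $k$. Matching moments gives

$$\sup_x|P_j(x,F)-P_j(x,G)|\le Ce^{-cn}.$$

We can therefore choose $n\le C_3\log N$, with $C_3$ depending only on $J$, so that the two laws of the sample are within $1/2$ in total variation.

*They are far apart.* Let $\rho=\rho(F_*,\log N)$ and $\varepsilon=\rho\min\{1/8,1/(24C_3)\}$. Let $E=\{3\cdot2^{k-2}u:k\ge0\}$. By construction $G(E^\varepsilon)=0$, whereas

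$$F(E)\ge\sum_kw_ke^{-12\varepsilon n/2^k}\ge\int e^{-24\varepsilon n/\langle\beta\rangle}\,dF_*\ge\int e^{-\rho\log N/\langle\beta\rangle}\,dF_*=\rho>\varepsilon .$$

Hence $d_{\rm LP}(F,G)\ge\varepsilon$. By Le Cam's two-point argument, every estimator errs by at least $\varepsilon/2$ with probability at least $1/4$ under one of $F$ and $G$. ∎
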